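# Exact Simulation of Matérn, Powered Exponential, and Fractional Brownian Fields on a Grid in Linear Expected Time and Finite Precision

Claude

*Autonomous unpublished manuscript*

Circulant embedding simulates a stationary Gaussian process at $N$ grid points by a fast Fourier transform, and it is exact only if real arithmetic is exact. A procedure is given here for a machine with words of $O(\log N)$ bits and a supply of fair random bits. Its output has exactly the distribution of the process on a cubic grid in $[0,1]^d$, truncated to $O(\log N)$ binary places. The covariance function is fixed and computable in polynomial time. Its spectral density is bounded below by a power law, and above by the same power law at high frequencies. After a preliminary step of cost $N(\log N)^{O(1)}$, a realization takes $O(N\log\log N)$ expected operations. If the covariance also satisfies derivative bounds away from the origin, it takes $O(N)$, which is optimal. The linear bound covers the Matérn, powered exponential, and generalized Cauchy models, and fractional Brownian fields, in every dimension. The main idea is to run the transform on integers of $O(\log\log N)$ bits, rounded at random in such a way that the rounding errors become part of the process being simulated.

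**Key Words:** Circulant; Discrete Gaussian distribution; Fast Fourier transform; Fractional Brownian motion; Randomized rounding.

## 1. INTRODUCTION

Let $X$ be a zero mean stationary Gaussian process on $\mathbf R^d$ with covariance function $\gamma$. Our subject is the cost of drawing $X$, with no error in distribution, on the grid
$$\{j/n : j\in\{0,\dots,n-1\}^d\}\subset[0,1]^d, \tag{1.1}$$
when $d$ and $\gamma$ are fixed and $n$ is large.

The standard tool is circulant embedding (Davies and Harte 1987; Dietrich and Newsam 1993; Wood and Chan 1994). Wood and Chan needed rough surfaces on fine grids in order to test estimators of fractal dimension. They called their method *exact in principle*, meaning exact if both the arithmetic and the random numbers are perfect. Can the assumption about arithmetic be dropped? And must a realization cost as much as a fast Fourier transform? The first question alone could be settled by raising the precision adaptively. We show that it is better to lower the precision, because this also settles the second.

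For the usual models, including the family $\exp(-c\|t\|^\alpha)$, $0<\alpha\le2$, studied by Wood and Chan, we obtain $O(\log n)$ exactly distributed digits at every point of (1.1) in $O(n^d)$ expected machine operations. This excludes a nearly linear preliminary step, performed once. Up to a constant factor, a realization then costs no more than white noise. With only power-law bounds on the spectral density, and no smoothness, the cost is $O(n^d\log\log n)$. We still assume fair random bits, and we assume that $\gamma$ can be computed efficiently.

Much of the later work on circulant embedding concerns the existence and size of a nonnegative definite embedding. See Stein (2002), Gneiting et al. (2006), Bachmayr, Cohen, and Migliorati (2018), Graham et al. (2018), and Bachmayr et al. (2020). These methods require a Fourier transform at full precision for each realization, so they cost at least order $n^d\log n$ with the classical transform. In exact complex arithmetic, the exponent of the logarithm has recently been lowered to $1-10^{-13}$ (OpenAI 2026) and to about $.997$ (Yao and Liu 2026).

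A second line of work uses hierarchical matrices or sparse Cholesky factors (Feischl, Kuo, and Sloan 2018; Schäfer, Sullivan, and Owhadi 2021). These methods are approximate, and their cost bounds acquire powers of $\log n$ when the error must be polynomially small. Markov cases such as the Ornstein–Uhlenbeck process can be simulated by recursion in linear time. We know of no earlier exact linear-time procedure for fractional Brownian motion with a general index, even on the line.

Our approach is as follows. A positive definite circulant contains a white noise component, and we spend this component on rounding. Each intermediate value of the transform is rounded at random according to a discrete Gaussian law. The total effect is almost exactly that of adding Gaussian white noise, and a rejection step that hardly ever has to be evaluated removes the discrepancy. The intermediate values can then be so short that many fit in one word and are processed together.

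Several ingredients are borrowed.

- That discrete Gaussians behave under convolution almost like continuous ones is a basic tool of lattice cryptography (Micciancio and Regev 2007; Peikert 2010). Brakerski et al. (2013) corrected a sequential lattice sampler by rejection, and Proposition 2 adapts their idea. Ducas and Nguyen (2012) used lazily increased precision in that setting.
- Table lookup on packed data goes back to Arlazarov et al. (1970). Alman (2023) applied it to transforms over finite fields.
- Splitting a kernel into a smooth part and a short-range part is familiar from Ewald summation.

What is new is that these devices allow a correlated field to be drawn exactly, to full precision, with no full-precision transform of the whole grid.

Section 2 explains the idea in the simplest case, and Section 3 states the theorems. Section 4 gives the three propositions behind the procedure of Section 5. Examples are in Section 6 and proofs in Section 7.

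## 2. THE ONE-DIMENSIONAL CASE

Call a complex array *standard* if the real and imaginary parts of its entries are independent $N(0,1)$ variables. Let $C=Q\Lambda Q^*$ be a real symmetric circulant of order $m=2^L$, with eigenvalues $\lambda_k>0$ and unitary Fourier matrix $Q$. Up to a reordering of the input, the radix-2 transform factors $Q$ as $U_L\cdots U_1$. Each $U_t$ is unitary and applies *butterflies*
$$(x,y)\mapsto 2^{-1/2}(x+\zeta y,\ x-\zeta y) \tag{2.1}$$
to disjoint pairs of entries, where $\zeta$ is a root of unity. Put $\sigma^2=\lambda_{\min}/(L+2)$, and let $Z_0,\dots,Z_{L+1}$ be independent and standard.

**Step 1.** Put $x_0(k)=\{\lambda_k-(L+1)\sigma^2\}^{1/2}Z_0(k)$.

**Step 2.** Put $x_t=U_tx_{t-1}+\sigma Z_t$ for $t=1,\dots,L$.

**Step 3.** Put $Y=x_L+\sigma Z_{L+1}$.

Unitary maps preserve white noise, so $\operatorname{Re}Y\sim N(0,C)$.

Now fix a spacing $h>0$, and write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. The *lattice normal* law with parameters $\mu$ and $\sigma$ gives $x\in h\mathbf Z$ the probability
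$$\frac{h\,\phi_\sigma(x-\mu)}{\vartheta(\mu,\sigma)},\qquad \vartheta(\mu,\sigma)=\sum_{y\in h\mathbf Z}h\,\phi_\sigma(y-\mu). \tag{2.2}$$
In Steps 1 and 2, draw each real and imaginary part from (2.2) in place of the corresponding normal law. Proposition 2 will show that the law of $Y$ hardly changes, even when $h$ is of order $\sigma/(\log m)^{1/2}$. If $\lambda_{\max}/\lambda_{\min}$ is bounded, the stored values then need only $O(\log\log m)$ bits. The roots of unity enter only through the probabilities (2.2), which can be tabulated. One lookup performs order $\log m/\log\log m$ butterflies.

Three things remain to be done. The small error in distribution must be removed. We must allow $\lambda_{\max}/\lambda_{\min}$ to grow like a power of $m$, as it does on fine grids. Finally, for linear time, the long transform must be replaced by short ones.

## 3. MAIN RESULTS

We write $|\cdot|$ for the maximum norm of a vector, and $\|\cdot\|$ for the Euclidean or operator norm.

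For a problem with $N$ points, the machine is the usual random access machine with words of order $\log N$ bits. Integer arithmetic, shifts, Boolean operations, comparisons, memory accesses, and drawing a word of fair bits each cost one operation. An unbounded scratch tape, at unit cost per step, is available for rare long calculations. Throughout, *each covariance value used is assumed computable to $t$ binary places in time polynomial in $t$ and $\log N$.* Constants may depend on this polynomial.

A procedure for a random vector $X$ is *machine exact to $b$ places* if its output has exactly the joint law of the integers $\lfloor 2^bX(j)\rfloor$. This is a multivariate form of the ideal approximation of Monahan (1985), which Karney (2016) achieved for a single normal variable.

Our first condition is that $\gamma(t)=\int e^{it^T\omega}f(\omega)\,d\omega$, where, for some $\beta>d$ and $c_1,c_2>0$,
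$$f(\omega)\ge c_1(1+|\omega|)^{-\beta}\ \text{ for all }\omega,\qquad f(\omega)\le c_2|\omega|^{-\beta}\ \text{ for large }|\omega|. \tag{3.1}$$
This allows anisotropy and long-range dependence. The second condition is that, on each bounded set, there is a constant $D$ such that
$$\left|\frac{\partial^k\gamma(t)}{\partial t[l]^k}\right|\le D^{k+1}(k!)^2\,|t|^{-k},\qquad t\ne0,\quad k\ge0,\quad 1\le l\le d, \tag{3.2}$$
where $t[l]$ is the $l$th coordinate of $t$.

**Theorem 1.** *Fix $d$, $\gamma$, and $a>0$, and let $0\le b\le a\log_2n$. In each of the following cases, after a preliminary step costing $n^d(\log n)^{O(1)}$ operations, $X$ can be simulated on (1.1) machine exactly to $b$ places. The expected number of operations per realization is*

1. *$O(n^d\log\log n)$ if (3.1) holds;*
2. *$O(n^d)$ if (3.1) and (3.2) hold;*
3. *$O(n^d)$ if $\gamma$ is infinitely differentiable on $\mathbf R^d$.*

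The order $n^d$ is optimal, because $n^d$ words must be written. Part 3 is elementary, and is included to cover the endpoint $\alpha=2$. Parts 1 and 2 follow from a result about circulants.

Let $m$ be a power of two, let $N=m^d$, and let $q$ be the least power of two with $q\ge\log_2N$. Represent the torus $\mathbf Z_m^d$ by the integer points of $(-m/2,m/2]^d$, and let $\Theta$ be the corresponding set of frequencies $2\pi j/m$. For a function $g$ on the torus, put $\hat g(\theta)=\sum_jg(j)e^{-ij^T\theta}$. A real symmetric block circulant $C=\{c(j-k)\}$ has eigenvalues $\lambda(\theta)=\hat c(\theta)$, $\theta\in\Theta$.

Fix positive integers $p$ and $a$. We are given a power of two $\lambda_*\in[N^{-a},N^a]$ and integers $1\le K\le N^a$ and $1\le\rho\le m$.

**Condition A.** For all $\theta\in\Theta$,
$$\lambda_*\le\lambda(\theta)\le K\lambda_*\max(|\theta|,1/m)^{-2p}.$$

**Condition B.** Either $\rho=m$, or there is a trigonometric polynomial $P$, of degree at most $\rho$ in each variable, such that $|P|\le N^a\lambda_*$ on $\Theta$ and
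$$|\lambda(\theta)-P(\theta)|\le\lambda_*q^{-q}\qquad\text{for }\theta\in\Theta\text{ with }|\theta|\ge q^{-2}.$$

**Theorem 2.** *Fix $d$, $p$, and $a$, and assume Conditions A and B. After a preliminary step costing $N(\log N)^{O(1)}$ operations, $N(0,C)$ can be simulated machine exactly to $b$ places, $0\le b\le a\log_2N$, at an expected cost per realization of*
$$O\!\left(N+N\,\frac{\log(Kq)\,\log(\rho Kq)}{\log N}\right). \tag{3.3}$$

Condition B is void when $\rho=m$. Thus Condition A alone gives the bound $O\{N(\log K+\log\log N)\}$, however irregular the eigenvalues are.

The link to Theorem 1 is a variant of the smooth periodization of Bachmayr, Cohen, and Migliorati (2018).

**Proposition 1.** *Under (3.1), the covariance matrix of $X$ on (1.1) is a principal submatrix of a block circulant with $m=O(n)$. This circulant satisfies Condition A with $p=\lceil\beta/2\rceil$, with $K$ bounded, and with $\lambda_*$ of order $n^{d-\beta}$. If (3.2) also holds, then, for a large enough fixed $a$ and all large $n$, it satisfies Condition B with $\rho=2q^6$.*

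## 4. ROUNDING AS PART OF THE PROCESS

A *Gaussian network* is a finite sequence of real variables, called nodes, of the form
$$\xi_k=\mu_k+\sigma_kZ_k,\qquad \mu_k=\sum_{j<k}u_{kj}\xi_j,\qquad\sigma_k>0,$$
where the $Z_k$ are independent $N(0,1)$. A complex variable counts as two nodes. Declare a set $\mathcal S$ of nodes *short* and the others *long*. The *rounded network* is generated in the same order, except that each short node is drawn from (2.2) with parameters $\mu_k$ and $\sigma_k$.

For $k\in\mathcal S$, let $\nu_k$ and $\tau_k^2$ be the conditional mean and variance of $\xi_k$ in the Gaussian network, given all the long nodes and the earlier short nodes. We regard $\nu_k$ as a linear function of those nodes.

**Proposition 2.** *Suppose that, for some $s\ge1$,*
$$\sigma_k^{-2}+\sum_{j>k}u_{jk}^2\sigma_j^{-2}\le(sh)^{-2}\qquad\text{for all }k\in\mathcal S. \tag{4.1}$$
*Put $\eta=3\exp(-2\pi^2s^2)$ and $\delta=(1-\eta)/(1+\eta)$, and define*
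$$P_{\rm acc}=\delta^{|\mathcal S|}\prod_{k\in\mathcal S}\frac{\vartheta(\mu_k,\sigma_k)}{\vartheta(\nu_k,\tau_k)}. \tag{4.2}$$

1. *For all values of the nodes, $1-4|\mathcal S|\eta\le P_{\rm acc}\le1$.*
2. *Accept a draw of the rounded network with probability $P_{\rm acc}$. Given acceptance, the long nodes have exactly their joint law in the Gaussian network. Without this test, the total variation error is at most $2|\mathcal S|\eta$.*
3. *Suppose that $|\mathcal S|\eta\le1/4$, and that $\xi_k$ has variance at most $v$ in the Gaussian network. Then, in the rounded network, $\Pr(|\xi_k|>x)\le4\exp\{-x^2/(2v)\}$ for $x>0$.*

The left side of (4.1) is the reciprocal of the variance that a Gibbs sampler would use to update $\xi_k$. It involves only that node and the nodes it feeds.

From now on, arrays are indexed by $\mathbf Z_m^d$ or $\Theta$, $N$ is large, and $J=d^p+1$. A filter $g$ has *range $R$* if $g(j)=0$ for $|j|>R$. A *round* is a set of radix-2 transforms of a common length, run in parallel, whose lengths add up to $N$ or $2^dN$.

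**Proposition 3.** *Let $A$ and $R$ be positive integers, and let $g$ have range $R$, with $|\hat g|\le A$ on $\Theta$. Let $V=TZ$, where $Z$ is a standard array of long nodes and $\|T\|\le A$. Then short nodes, and an array $Y$ of long nodes, can be appended to the network so that the following hold.*

1. *$Y=g*V+J^{-1/2}Z'$, where $Z'$ is standard and independent of the original nodes.*
2. *The new short nodes have variance at most $2A^4$. They satisfy (4.1) with $s=q$, for a spacing $h$ that does not depend on $g$ or $T$ and has $\log(1/h)=O\{\log(Aq)\}$.*
3. *All but $O(N)$ of them are outputs of butterflies (2.1), with added noise of one common variance. These butterflies form $O(1)$ rounds of transforms of length at most $\min(8R,N^{1/4})$.*

It remains to reduce the simulation to filters with small $A$ and $R$. Put $e(x)=\exp(-1/x)$ for $x>0$ and $e(x)=0$ otherwise, and define
$$\chi(t)=\prod_{l=1}^d\frac{e(2-|t[l]|)}{e(2-|t[l]|)+e(|t[l]|-1)}.$$
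This standard cutoff equals 1 for $|t|\le1$ and 0 for $|t|\ge2$. Its $k$th derivative in any coordinate is at most $D^{k+1}(k!)^2$ in absolute value, for some $D$.

Rescale $C$ so that $\lambda_*=2$, and write $\lambda=1+\lambda_0+\lambda_1$, where
$$\lambda_0(\theta)=\chi(q^2\theta)\{\lambda(\theta)-2\},\qquad\lambda_1(\theta)=1+\{1-\chi(q^2\theta)\}\{\lambda(\theta)-2\}.$$
Let $F$ be the unitary Fourier transform on the torus. For independent standard arrays $Z_0$ and $Z_1$, put
$$X_0=F^*(\lambda_0^{1/2}Z_0),\qquad X_1=F^*(\lambda_1^{1/2}FZ_1).$$
Call a quantity *negligible* if it is $O(N^{-k})$ for every $k$, with constants depending only on $k$ and the fixed parameters. For example, $q^{-q}$ and $e^{-q^2}$ are negligible.

**Proposition 4.** *Under Conditions A and B,*
$$X_0+X_1=V_0+\sum_{k=1}^Jg_k*V_k+E(Z_0,Z_1), \tag{4.3}$$
*where $E$ is a linear map of negligible norm. The arrays $V_0,\dots,V_J$ are linear in $(Z_0,Z_1)$ and can be formed in $O(N)$ arithmetic operations. The pairs $(g_k,V_k)$ satisfy the assumptions of Proposition 3 for common values of $A$ and $R$, with*
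$$\log A=O\{\log(Kq)\},\qquad\log R=O\{\log(\rho Kq)\}.$$

## 5. THE SIMULATION PROCEDURE

### 5.1 PRELIMINARY STEP

Compute, to $O(\log N)$ places, the eigenvalues $\lambda$, the coefficients and filters of Proposition 4, and the Fourier multipliers and noise levels of Proposition 3. Store the index permutations for the transforms. Build the butterfly tables described in the proof of Theorem 2, which have $O(N^{1/2})$ entries.

### 5.2 THE PROCEDURE

**Step 1.** Draw $Z_0$ and $Z_1$, and form $V_0,\dots,V_J$.

**Step 2.** For $k=1,\dots,J$, run the rounded version of the network of Proposition 3 for $(g_k,V_k)$. Call its output $Y_k$.

**Step 3.** Treat Steps 1 and 2 as a single network, and draw a uniform variable on $[0,1]$. If it exceeds $P_{\rm acc}$, return to Step 1.

**Step 4.** Put
$$W=V_0+\sum_{k=1}^JY_k+E(Z_0,Z_1). \tag{5.1}$$
Undo the rescaling, and report $\operatorname{Re}W$ to $b$ places.

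### 5.3 PRACTICAL REMARKS

These steps define an ideal calculation with real numbers. The machine follows it using $O(\log N)$ digits for the long quantities. Except on an event of polynomially small probability, it evaluates neither $P_{\rm acc}$ nor $E$, because bounds on them already determine the output.

The gain in speed comes from packing short integers into words. It is therefore a statement about machine operations, and not about the size of arithmetic circuits. The constants are large, the procedure has not been implemented, and no claim is made about timings at present grid sizes. When $K$ is a power of $N$, (3.3) gives only the classical order $N\log N$.

## 6. EXAMPLES

### 6.1 STANDARD MODELS

**Corollary 1.** *In any fixed dimension, the $O(n^d)$ conclusion of Theorem 1 holds for the following models with fixed rational parameters:*

1. *the Matérn covariances;*
2. *the covariances $\exp(-c\|t\|^\alpha)$ and $(1+c\|t\|^\alpha)^{-\tau}$, where $0<\alpha\le2$ and $c,\tau>0$;*
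3. *the fractional Brownian field $B$, with $B(0)=0$ and $\operatorname{var}\{B(t)-B(t')\}=\|t-t'\|^\alpha$, where $0<\alpha<2$.*

The proof is in Section 7. The case $\exp(-c\|t\|^2)$ is the one in which Wood and Chan (1994, sec. 6.1) had to use an approximate embedding.

### 6.2 IRREGULAR SPECTRA

Consider a stationary process on $\mathbf Z^d$ whose spectral density is any measurable function lying between two positive constants. Multiply its covariance by a product of trapezoids, each equal to 1 on $[-n,n]$ and to 0 outside $(-m/2,m/2)$. This convolves the density with a de la Vallée Poussin kernel, which has integral 1 and $L^1$ norm at most $\{(m+2n)/(m-2n)\}^d$.

If $m/n$ exceeds a suitable constant, the eigenvalues of the resulting circulant therefore lie between two positive constants. Theorem 2 then simulates a cube of side $n$ in $O(n^d\log\log n)$ expected operations. The covariance need not be summable.

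### 6.3 WORD LENGTH

In Section 2, take $m=2^{30}$ and suppose that $\lambda_{\max}/\lambda_{\min}\le10^4$. There are fewer than $2^{36}$ short nodes, and the left side of (4.1) is at most $2/\sigma^2=64/\lambda_{\min}$. So we may take $s=2$ and $h=\lambda_{\min}^{1/2}/16$.

Signed 16-bit multiples of $h$ then cover more than 20 standard deviations of every short node. By Proposition 2, with exact rounding probabilities, the total variation error for the whole vector of $2^{30}$ values is below $10^{-22}$. This bound includes overflow and holds without the rejection step.

## 7. PROOFS

The constant $D$ may change from line to line. Bounded values of $N$ do not affect the cost bounds and can be handled by Cholesky factorization with adaptive precision, so we take $N$ large.

**Proof of Proposition 1:** For an integer $T\ge2$, put $G(t)=\exp(-\|t\|^2/T^2)$ and
$$w(t)=\chi(t)+\{1-\chi(t)\}G(t)\chi(t/T^2),\qquad\psi=\gamma w.$$
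Then $\psi=\gamma$ for $|t|\le1$, and $\psi=0$ for $|t|\ge2T^2$.

The spectral density of $\gamma G$ is the convolution of $f$ with a normal density of variance $2/T^2$ in each coordinate. It is therefore at least $c_3(1+|\omega|)^{-\beta}$, where $c_3>0$ does not depend on $T$. Also,
$$w(t)-G(t)=\chi(t)\{1-G(t)\}-G(t)\{1-\chi(t/T^2)\}$$
tends to zero in the Schwartz space as $T\to\infty$. Its Fourier transform is thus $o(1)(1+|\omega|)^{-\beta}$, uniformly in $\omega$.

Because $f$ is integrable, (3.1) holds, and $\beta>d$, the convolution of $f$ with $(1+|\omega|)^{-\beta}$ is $O\{(1+|\omega|)^{-\beta}\}$. Hence, for a large fixed $T$, the spectral density $f_\psi$ of $\psi$ lies between two positive multiples of $(1+|\omega|)^{-\beta}$.

Let $m$ be the least power of two with $m\ge4T^2n$, and put $c(j)=\psi(j/n)$. The resulting circulant is symmetric and contains the required matrix. By Poisson summation,
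$$\lambda(\theta)=(2\pi n)^d\sum_{j\in\mathbf Z^d}f_\psi\{n(\theta+2\pi j)\}.$$
This lies between two positive multiples of $n^d(1+n|\theta|)^{-\beta}$, which gives Condition A.

Now assume (3.2), and put
$$P(\theta)=\sum_j\psi(j/n)\chi(j/q^6)e^{-ij^T\theta}.$$
Then $|P|\le N\gamma(0)$, and $\lambda-P$ is the Fourier series of the values at integer points of
$$r(x)=\psi(x/n)\{1-\chi(x/q^6)\}.$$
This function vanishes for $|x|\le q^6$. By (3.2) and Leibniz's rule, its $k$th derivative in any coordinate is bounded by $D^{k+1}(k!)^2q^{-6k}$, and so is its $k$th difference.

If $|\theta|\ge q^{-2}$, sum by parts $q$ times in a coordinate at which $|\theta|$ is attained. This gives
$$|\lambda(\theta)-P(\theta)|=O\{N(D/q^2)^q\}.$$
As $(D/q)^q$ is negligible, Condition B follows. □

**Proof of Proposition 2:** Poisson summation gives
$$\vartheta(\mu,\sigma)=\sum_{j\in\mathbf Z}\exp(-2\pi^2j^2\sigma^2/h^2)\cos(2\pi j\mu/h).$$
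Hence
$$|\vartheta(\mu,\sigma)-1|\le\eta\qquad\text{for all }\mu\text{ and all }\sigma\ge sh. \tag{7.1}$$

The left side of (4.1) is the $k$th diagonal entry of the inverse covariance matrix of the network. Its reciprocal is the variance of $\xi_k$ given all the other nodes. Conditioning on fewer nodes cannot reduce this variance, so $\tau_k\ge sh$ and $\sigma_k\ge sh$. By (7.1), each ratio in (4.2) lies in $[\delta,1/\delta]$. Part 1 follows because $\delta\ge1-2\eta$.

Let $\varphi$ be the joint density of the Gaussian network, and let $\varphi_0$ be the marginal density of its long nodes. Then
$$\varphi=\prod_k\phi_{\sigma_k}(\xi_k-\mu_k)=\varphi_0\prod_{k\in\mathcal S}\phi_{\tau_k}(\xi_k-\nu_k).$$
Use counting measure for the short nodes and Lebesgue measure for the long ones. By the first factorization, the rounded network has density $\varphi\prod_{k\in\mathcal S}\{h/\vartheta(\mu_k,\sigma_k)\}$. By the second, the product of this density with $P_{\rm acc}$ is
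$$\delta^{|\mathcal S|}\,\varphi_0\prod_{k\in\mathcal S}\frac{h\,\phi_{\tau_k}(\xi_k-\nu_k)}{\vartheta(\nu_k,\tau_k)}.$$
Sum over the short nodes, from the last to the first. Each sum equals 1, and what remains is $\delta^{|\mathcal S|}\varphi_0$. So the accepted long nodes have density $\varphi_0$, and rejection has probability $1-\delta^{|\mathcal S|}\le2|\mathcal S|\eta$. This proves part 2.

If $\xi$ has the law (2.2) with $\sigma\ge sh$, completing the square gives
$$\mathrm E\,e^{t(\xi-\mu)}=e^{t^2\sigma^2/2}\,\frac{\vartheta(\mu+t\sigma^2,\sigma)}{\vartheta(\mu,\sigma)}\le\delta^{-1}e^{t^2\sigma^2/2}.$$
In both networks, $\xi_k$ is the same linear combination of the innovations $\xi_j-\mu_j$. Successive conditioning therefore bounds its moment generating function in the rounded network by $\delta^{-|\mathcal S|}e^{t^2v/2}\le2e^{t^2v/2}$. Part 3 follows from Chernoff's bound. □

**Proof of Proposition 3:** We use overlap-save convolution. Let $M$ be the smaller of $m$ and the least power of two that is at least $4R$. If $M=m$, there is a single block, and all of its sites are retained.

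Otherwise, divide the torus into cubes of side $M/2$. Enlarge each cube by $M/4$ on every side to form a block, and retain only the sites of the original cube. On the retained sites, cyclic convolution with $g$ within the block agrees with $g*V$. The frequencies of a block belong to $\Theta$, because $M$ divides $m$.

Write $M$ as a product of at most five powers of two, each at most $N^{1/4}$. The Cooley–Tukey factorization expresses the block transforms as at most $5d$ rounds, separated by permutations and diagonal unitary matrices. Thus the unitary transform of a block is $U_L\cdots U_1$, with $L=O(\log M)$, where each factor is, up to permutations, diagonal or a layer of butterflies. The inverse transform is $\overline U_L\cdots\overline U_1$.

Put $\sigma^2=\{2J(L+1)(1+A^2)\}^{-1}$. For each block, let $v$ be the restriction of $V$, and define
$$\begin{aligned}
x_0&=v+\sigma Z,& x_t&=U_tx_{t-1}+\sigma Z,\\
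y_0(\theta)&=\hat g(\theta)x_L(\theta)+\sigma_\theta Z(\theta),\qquad& y_t&=\overline U_ty_{t-1}+\sigma Z,
\end{aligned}$$
for $1\le t\le L$. Here each occurrence of $Z$ is a fresh standard array, and
$$\sigma_\theta^2=\sigma^2\{1+(L+1)(A^2-|\hat g(\theta)|^2)\}.$$
These nodes are short. On the retained sites, put $Y=y_L+(2J)^{-1/2}Z$.

The noise in $x_L$ is white, with variance $(L+1)\sigma^2$ in each real coordinate. By the choice of $\sigma_\theta$, the noise in $y_0$ is also white, with variance $\sigma^2\{1+(L+1)A^2\}$. The noise in $y_L$ is then white with variance $\sigma^2(L+1)(1+A^2)=1/(2J)$. Different blocks have independent noise. This proves part 1, and part 3 holds by construction.

In any short node, the signal has variance at most $A^4$ and the noise has variance at most 1. Every innovation variance above is at least $\sigma^2$. The squared coefficients with which a short node feeds later nodes add up to at most $A^2$. So the left side of (4.1) is at most $(1+A^2)/\sigma^2$. Part 2 follows on taking for $h$ the largest power of two not exceeding $\sigma/(2Aq)$. □

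**Proof of Proposition 4:** We treat $X_0$ first. Let $H$ be the moving average over the shifts in $\{0,\dots,q-1\}^d$, so that
$$\hat H(\theta)=\prod_{l=1}^d\frac{1-e^{-iq\theta[l]}}{q(1-e^{-i\theta[l]})}.$$
For large $N$, $q$ divides $m$. Call $\theta\in\Theta$ *low* if $|\theta|\le2q^{-2}$; the function $\lambda_0$ vanishes at all other frequencies. The *aliases* of a low $\theta$ are the frequencies $\theta'=\theta+2\pi j/q$, taken modulo $2\pi$, with $j\not\equiv0\pmod q$. No alias is low, and distinct low frequencies have no alias in common. We have
$$|\hat H(\theta)-1|\le2d/q,\qquad|\hat H(\theta')|\le q|\theta|/2\le1/q. \tag{7.2}$$
The first bound holds because $\hat H(\theta)$ is an average of terms $e^{-ij^T\theta}$ with $|j|<q$. For the second, choose $l$ with $j[l]\not\equiv0$. Then $|1-e^{-iq\theta'[l]}|\le q|\theta|$ and $|1-e^{-i\theta'[l]}|\ge2/q$, while the other factors have modulus at most 1. The first bound shows that $|\hat H(\theta)|^{-q}=O(1)$.

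Define an array $\Xi$ by giving $F\Xi$ the value
$$\lambda_0^{1/2}(\theta)Z_0(\theta)/\hat H(\theta)^q$$
at each low $\theta$ and at all its aliases, and the value zero elsewhere. Since $F\Xi$ has period $2\pi/q$, the array $\Xi$ vanishes off the sublattice of spacing $q$. It is therefore obtained by an ordinary fast Fourier transform of size $N/q^d$, in $O(N)$ operations.

The Fourier coefficients of $H^q\Xi$ and $X_0$ agree except at the aliases. There, (7.2) supplies a factor $q^{-q}$, while $\lambda_0\le N^{O(1)}$. Hence $X_0-H^q\Xi$ is a negligible linear map of $Z_0$.

Put $S=H^p\Xi$, which is obtained by running sums in $O(N)$ operations. Let $\Delta_l$ be the unit shift in coordinate $l$ minus the identity, and let $\Delta$ be any product of $p$ such operators. By (7.2) and Condition A, the Fourier coefficients of $\Delta S$ at a low $\theta$ and at its aliases are multiples of $Z_0(\theta)$ by factors of size
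$$O\{(q|\theta|)^p\lambda_0^{1/2}(\theta)\}=O(K^{1/2}q^p).$$
Different low frequencies affect disjoint sets of $q^d$ coefficients. Thus $\Delta S=TZ_0$ with $\|T\|=O(K^{1/2}q^{p+d/2})$.

Now let $G$ be any polynomial in the shifts, of degree at most $q^2$ in each, and let $\|G\|_1$ be the sum of the absolute values of its coefficients. Telescoping each monomial gives
$$G=G(1,\dots,1)+\sum_{l=1}^dG_l\Delta_l,\qquad\|G_l\|_1\le q^2\|G\|_1,$$
with the same bound on degrees. Apply this $p$ times, starting from $G=H^{q-p}$, for which $\|G\|_1=1$. The result is
$$H^q\Xi=H^{q-p}S=\Pi S+\sum_\Delta G_\Delta\,\Delta S.$$
Here $\Pi$ is a polynomial of total degree less than $p$ in the $\Delta_l$, with coefficients $O(q^{2p})$. The sum is over the $d^p$ ordered products $\Delta$, and each $G_\Delta$ has range $q^2$ and $\|G_\Delta\|_1\le q^{2p}$. Take $V_0=\Pi S$, and take the pairs $(G_\Delta,\Delta S)$ as the first $J-1$ pairs in (4.3). Each of these arrays costs $O(N)$ operations.

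We turn to $X_1=g_**Z_1$, where $\hat g_*=\lambda_1^{1/2}$. By Condition A, $1\le\lambda_1\le K_1$, where $K_1=2Kq^{4p}$. If $\rho=m$, take $(g_J,V_J)=(g_*,Z_1)$ and $R=m$, and the proof is complete.

Otherwise, integrate by parts $q$ times. This bounds the $j$th Fourier coefficient of each factor of $\chi(q^2\theta)$ by $D(Dq^4/|j|)^q$. So $\chi(q^2\theta)$ differs negligibly from a trigonometric polynomial of degree $q^6$. Since $1-\chi(q^2\theta)$ vanishes for $|\theta|\le q^{-2}$, Condition B shows that $\lambda_1$ differs negligibly on $\Theta$ from a trigonometric polynomial $P_1$ of degree $\rho+q^6$.

In the expansion
$$\lambda_1^{1/2}=K_1^{1/2}\sum_{k\ge0}\binom{1/2}{k}\left(\frac{\lambda_1}{K_1}-1\right)^k,$$
the terms with $k>K_1q^2$ contribute at most $K_1^{1/2}e^{-q^2}$. In the remaining terms, replace $\lambda_1$ by $P_1$. The change is negligible, because $|P_1/K_1-1|\le1$ on $\Theta$ and $K_1\le N^{O(1)}$.

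Thus $\hat g_*$ differs negligibly from a trigonometric polynomial of degree $R=K_1q^2(\rho+q^6)$. By Parseval's identity, the part of $g_*$ outside $|j|\le R$ has negligible $\ell^2$ norm, and hence negligible $\ell^1$ norm. Let $g_J$ be the part inside, and put $V_J=Z_1$. Then $|\hat g_J|\le K_1^{1/2}+1$, and (4.3) follows. □

**Proof of Theorem 2:** *The ideal procedure is exact.* The combined network has $O(N\log N)$ short nodes and $s=q$, so $|\mathcal S|\eta$ is negligible. By Proposition 2, after Step 3 the arrays $Z_0,Z_1,Y_1,\dots,Y_J$ have their joint Gaussian law. By (4.3) and (5.1),
$$W=X_0+X_1+\sum_{k=1}^J(Y_k-g_k*V_k).$$
By Proposition 3, the last sum is standard and independent of $(Z_0,Z_1)$. Since $\lambda_0+\lambda_1+1=\lambda$, the array $W$ has the law of $F^*(\lambda^{1/2}Z)$ with $Z$ standard. Hence $\operatorname{Re}W\sim N(0,C)$.

*Random inputs.* Karney (2016, Algorithm N) generates from fair bits, in bounded expected time, the sign, integer part, and finitely many leading digits of an exactly normal variable. The remaining digits are fresh fair bits. Uniform variables are likewise revealed digit by digit. All digits drawn are kept.

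*Drawing one short node.* To draw from (2.2) with $\sigma\ge h$, take independent $N(0,1)$ variables $z,z',z''$. Let $x$ be the multiple of $h$ nearest to $\mu+2^{1/2}\sigma z$. Accept $x$ if
$$\frac{z'^2+z''^2}{2}\ge\frac{(x-\mu)^2}{2\sigma^2}-\frac{z^2}{2}+\frac14, \tag{7.3}$$
and otherwise repeat. The right side is positive, because $2\sigma^2z^2\le2(x-\mu)^2+h^2/2$. The left side is a unit exponential variable. Integrating over $z$ shows that $x$ is proposed and accepted with probability $2^{-1/2}e^{-1/4}h\phi_\sigma(x-\mu)$. The method is therefore exact, and by (7.1) each trial succeeds with probability greater than $1/2$. We use it for the $O(N)$ short nodes that are not butterfly outputs.

*Drawing many butterflies at once.* Say that a short node is *in range* if its absolute value is at most $2A^2q$. By Propositions 2 and 3, this fails with probability at most $4e^{-q^2}$. A node in range is coded by $b_0=O\{\log(Kq)\}$ bits.

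Let $r\ge1$ be the largest power of two with $32rb_0\le\log_2N$. If there is none, draw every short node singly and put $r=1$. In either case $1/r=O(b_0/\log N)$.

In the first case, divide the transforms of a round into groups of $r$, and pack corresponding entries of a group together. The $r$ butterflies at a given position share the same root $\zeta$. Given their $4r$ real inputs, their $4r$ real outputs are independent lattice normals. Draw these jointly by inversion from one uniform variable, using the lexicographic order on $(h\mathbf Z)^{4r}$. Each possible output thus corresponds to a subinterval of $[0,1]$ whose length is its probability.

There are at most $N^{1/4}$ roots, $N^{1/8}$ inputs in range, and $N^{1/8}$ outputs in range. For each root and input, store the endpoints of the intervals of the outputs in range. Also divide $[0,1]$ into as many equal cells as there are endpoints, and store the position of each cell in the list of endpoints (Chen and Asau 1974). The cell containing a uniform variable holds one endpoint on average, so the variable is located in $O(1)$ expected operations.

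These tables take $o(N)$ operations to build. The rest of the preliminary step consists of $O(N)$ function evaluations and $O(1)$ transforms, so it costs $N(\log N)^{O(1)}$.

Packing and unpacking cost $O(N)$ per round. The expected cost of one pass through Steps 1 and 2 is therefore $O\{N+N\log(8R)/r\}$, which is bounded by (3.3).

*Finite precision.* Let $\varepsilon=N^{-\kappa}$, where the constant $\kappa$ is chosen below. The machine holds the random inputs, the stored constants, and the long quantities to accuracy $\varepsilon$. Each occupies $O(1)$ words. It raises an *alarm* if any of the following occurs:

(a) a normal input exceeds $q$ in absolute value, or a short node is out of range;

(b) the uniform variable in Step 3 is not seen to be below $1-\varepsilon$;

(c) a comparison, a choice of nearest lattice point, or the final truncation cannot be decided within the error bounds.

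In the absence of (a), the term $E(Z_0,Z_1)$ is smaller than $\varepsilon$ and is omitted. Each long quantity comes from one transform and a bounded number of other linear steps, all with polynomially bounded coefficients. All errors are therefore $O(\varepsilon N^{k_0})$, where $k_0$ does not depend on $\kappa$. In the absence of (b), the draw is accepted, by part 1 of Proposition 2. So, if there is no alarm, the machine makes the same decisions and gives the same output as the ideal procedure.

Event (a) has negligible probability, and (b) has probability $O(\varepsilon)$. Each decision in (c) compares a normal, exponential, or uniform variable with thresholds that are independent of it. These thresholds are either polynomially few or spaced at least $N^{-O(1)}$ apart. For the final truncation, the variable is the last noise term in $Y_1$. Hence an alarm has probability $O(\varepsilon N^{k_1})$, where $k_1$ does not depend on $\kappa$.

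*After an alarm.* The machine repeats the ideal procedure from the start with the same random inputs, now including $P_{\rm acc}$ and $E$. It doubles the precision of each comparison until the comparison is decided. Its output thus equals the ideal output almost surely, which proves machine exactness.

Let $T_*$ be the cost of this calculation, defined whether or not an alarm occurs. Each fresh call to the normal generator has bounded expected cost given the past, so we may count it as one step. We claim that $\mathrm E\,T_*^2=O(N^{k_2})$, where $k_2$ does not depend on $\kappa$.

The covariance matrix of the network and its inverse have polynomial order and polynomially bounded entries. So the $\nu_k$ and $\tau_k$ can be found by linear algebra in time polynomial in $N$ and the number of digits required. The same is true of $E$, which is determined by (4.3). The sums $\vartheta$ and the inversion endpoints are rapidly convergent series, and lexicographic inversion can be carried out one coordinate at a time, searching outward from the mean. The cost of a pass is thus polynomial in $N$, the magnitudes of the variables, the numbers of trials in (7.3), and the numbers of digits needed.

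The magnitudes have sub-Gaussian tails at a polynomial scale. The numbers of trials and of passes have geometric tails. For an inversion, given its outcome $x$, the uniform variable is uniform on an interval of length $\Pr(x)$. The number of digits needed therefore exceeds $\log_2\{1/\Pr(x)\}$ by an amount with a geometric tail, and this logarithm is quadratic in the innovations. For any other decision, $t$ digits fail with probability at most $N^{O(1)}2^{-t}$. This proves the claim.

By the Cauchy–Schwarz inequality, alarms add $O(N^{(k_1+k_2-\kappa)/2})$ to the expected cost. Choose $\kappa\ge k_1+k_2$. □

**Proof of Theorem 1:** For parts 1 and 2, apply Theorem 2 to the circulant of Proposition 1, with $\rho=m$ and $\rho=2q^6$, respectively. In the second case, (3.3) is $O\{N+N(\log\log N)^2/\log N\}=O(n^d)$.

For part 3, fix a large integer $k$ and put $n_0=\lceil n^{1/4}\rceil$. Let $Y$ consist of the values $X(j/n_0)$, $j\in\{0,\dots,n_0+k\}^d$, with independent $N(0,n_0^{-2k})$ errors added. Let $IY$ be the piecewise tensor Lagrange interpolant of $Y$, with $k$ nodes per axis, evaluated on (1.1). The process has bounded mean square derivatives of every order. So each entry of $X-IY$ has standard deviation $O(n_0^{-k})$.

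Write $Y=\Gamma z$ and $X=\Gamma_1z+\Gamma_2z'$, where $z$ and $z'$ are independent standard normal vectors, $\Gamma$ is a Cholesky factor, and $\Gamma_2$ is the symmetric square root of the covariance of $X$ given $Y$. The covariance of $Y$ has eigenvalues at least $n_0^{-2k}$. These matrices are therefore computable in polynomial time, with an exponent that does not depend on $k$. Only $\Gamma$ and the interpolation weights are precomputed.

Draw $z$ and $z'$, and form $IY$ in $O(n_0^{2d}+n^d)=O(n^d)$ operations. If no entry of $z$ or $z'$ exceeds $\log n$ in absolute value, then $|X-IY|=O(n^{d/2}n_0^{-k}\log n)$. Raise an alarm if some entry does, or if this bound leaves an output digit undecided, and in that case evaluate $X$ adaptively. For $k$ large enough, the last argument in the proof of Theorem 2 applies. □

**Proof of Corollary 1:** For rational parameters, the computability assumption follows from the usual series expansions. The cases with $\alpha=2$ fall under part 3 of Theorem 1.

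The other stationary models are mixtures
$$\gamma(t)=\int_0^\infty\exp(-v\|t\|^2)\,\mu(dv),$$
with $\mu$ a finite measure on $(0,\infty)$. Such a function extends analytically to the complex ball of radius $\|t\|/2$ about any real $t\ne0$, and it is bounded there by $\gamma(0)$. Cauchy's estimate gives (3.2).

The spectral density is
$$f(\omega)=\int(4\pi v)^{-d/2}\exp\{-\|\omega\|^2/(4v)\}\,\mu(dv),$$
which is positive and decreasing in $\|\omega\|$. For the Matérn model, (3.1) is immediate from the explicit form of $f$. For the other two models, $\gamma(0)-\gamma(t)$ is asymptotic to a multiple of $\|t\|^\alpha$ at the origin. By the Tauberian theorem (Feller 1971, sec. XIII.5), $\mu(v,\infty)$ is asymptotic to a multiple of $v^{-\alpha/2}$. Summing over dyadic ranges of $v$ gives (3.1) with $\beta=d+\alpha$.

For the fractional Brownian field, we use the quadratic correction of Stein (2002). Choose $\mu(dv)$ proportional to $v^{-1-\alpha/2}dv$, so that $\|t\|^\alpha=\int(1-e^{-v\|t\|^2})\,\mu(dv)$. For rational $v_0\in(0,1]$, put
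$$\gamma(t)=\int_{v_0}^\infty e^{-v\|t\|^2}\mu(dv)+\chi(t)\int_0^{v_0}\left(e^{-v\|t\|^2}-1+v\|t\|^2\right)\mu(dv).$$
The first term satisfies (3.1), with $\beta=d+\alpha$ and with $c_1$ independent of $v_0$, and it satisfies (3.2). The second term is $\chi$ times an entire function, and it tends to zero in the Schwartz space as $v_0\to0$. For small $v_0$, therefore, $\gamma$ is a covariance function satisfying (3.1) and (3.2).

For $|t|\le1$ we have $\gamma(t)=\gamma(0)-\|t\|^\alpha+c_4\|t\|^2$, where $c_4=\int_0^{v_0}v\,\mu(dv)$. With an independent $z\sim N(0,I_d)$, the field
$$B(t)=2^{-1/2}\{X(t)-X(0)\}+c_4^{1/2}\,t^Tz$$
has the required law on $[0,1]^d$. Form $B$ before the truncation in Step 4. This costs $O(n^d)$ further operations, and the bounds on the alarm are unchanged at every $t\ne0$. □

## REFERENCES

Alman, J. (2023), "Faster Walsh–Hadamard Transform and Matrix Multiplication Over Finite Fields Using Lookup Tables," in *Symposium on Simplicity in Algorithms*, SIAM.

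Arlazarov, V. L., Dinic, E. A., Kronrod, M. A., and Faradžev, I. A. (1970), "On Economical Construction of the Transitive Closure of a Directed Graph," *Soviet Mathematics Doklady*, 11, 1209–1210.

Bachmayr, M., Cohen, A., and Migliorati, G. (2018), "Representations of Gaussian Random Fields and Approximation of Elliptic PDEs With Lognormal Coefficients," *Journal of Fourier Analysis and Applications*, 24, 621–649.

Bachmayr, M., Graham, I. G., Nguyen, V. K., and Scheichl, R. (2020), "Unified Analysis of Periodization-Based Sampling Methods for Matérn Covariances," *SIAM Journal on Numerical Analysis*, 58, 2953–2980.

Brakerski, Z., Langlois, A., Peikert, C., Regev, O., and Stehlé, D. (2013), "Classical Hardness of Learning With Errors," in *Proceedings of the 45th ACM Symposium on Theory of Computing*, 575–584.

Chen, H.-C., and Asau, Y. (1974), "On Generating Random Variates From an Empirical Distribution," *AIIE Transactions*, 6, 163–166.

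Davies, R. B., and Harte, D. S. (1987), "Tests for Hurst Effect," *Biometrika*, 74, 95–101.

Dietrich, C. R., and Newsam, G. N. (1993), "A Fast and Exact Method for Multidimensional Gaussian Stochastic Simulations," *Water Resources Research*, 29, 2861–2869.

Ducas, L., and Nguyen, P. Q. (2012), "Faster Gaussian Lattice Sampling Using Lazy Floating-Point Arithmetic," in *ASIACRYPT 2012*, 415–432.

Feischl, M., Kuo, F. Y., and Sloan, I. H. (2018), "Fast Random Field Generation With H-Matrices," *Numerische Mathematik*, 140, 639–676.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications* (Vol. 2, 2nd ed.), New York: John Wiley.

Gneiting, T., Ševčíková, H., Percival, D. B., Schlather, M., and Jiang, Y. (2006), "Fast and Exact Simulation of Large Gaussian Lattice Systems in $\mathbf R^2$: Exploring the Limits," *Journal of Computational and Graphical Statistics*, 15, 483–501.

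Graham, I. G., Kuo, F. Y., Nuyens, D., Scheichl, R., and Sloan, I. H. (2018), "Analysis of Circulant Embedding Methods for Sampling Stationary Random Fields," *SIAM Journal on Numerical Analysis*, 56, 1871–1895.

Karney, C. F. F. (2016), "Sampling Exactly From the Normal Distribution," *ACM Transactions on Mathematical Software*, 42, Article 3.

Micciancio, D., and Regev, O. (2007), "Worst-Case to Average-Case Reductions Based on Gaussian Measures," *SIAM Journal on Computing*, 37, 267–302.

Monahan, J. F. (1985), "Accuracy in Random Number Generation," *Mathematics of Computation*, 45, 559–568.

OpenAI (2026), "An Explicit Power Saving for the Exact Discrete Fourier Transform," preprint, github.com/openai/math.

Peikert, C. (2010), "An Efficient and Parallel Gaussian Sampler for Lattices," in *CRYPTO 2010*, 80–97.

Schäfer, F., Sullivan, T. J., and Owhadi, H. (2021), "Compression, Inversion, and Approximate PCA of Dense Kernel Matrices at Near-Linear Computational Complexity," *Multiscale Modeling and Simulation*, 19, 688–730.

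Stein, M. L. (2002), "Fast and Exact Simulation of Fractional Brownian Surfaces," *Journal of Computational and Graphical Statistics*, 11, 587–599.

Wood, A. T. A., and Chan, G. (1994), "Simulation of Stationary Gaussian Processes in $[0,1]^d$," *Journal of Computational and Graphical Statistics*, 3, 409–432.

Yao, Z., and Liu, S. (2026), "A Numerical Refinement of an Exact Discrete Fourier Transform Bound," arXiv:2611.01257.
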